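\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Polynomial Distortion Lower Bound for the Embedded Wasserstein Distance between Two-Component Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salmona, Delon and Desolneux introduced the embedded Wasserstein distance $EW_2$, which compares distributions up to isometries, and its version $MEW_2$ for Gaussian mixtures. Between two Gaussians, both equal the Euclidean distance between the sorted principal standard deviations. We show that in high dimension no formula of this kind holds for two components, even approximately. Every map from the centered, equally weighted, well-conditioned two-component mixtures on $\R^d$ to a Hilbert space or to $L^1$ has distortion $\Omega(\sqrt d/\log d)$. Two parties holding one mixture each must exchange $\Omega(d/(D^2\log^2 d))$ bits, in the worst case, to estimate the distance within a factor $D$. Both bounds are unconditional. They hold for $EW_2$, for $MEW_2$, and for the Gromov-Wasserstein distances with inner-product or squared Euclidean costs. They are proved on a class where the first covariance is fixed, with eigenvalues of multiplicity at most two, and the second is nearly scalar. On this class, and for $D$ above a universal constant, the communication bound is optimal up to a factor $O(\log^2 d)$.
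\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions through the cost of moving one onto the other. When the data have no preferred position or orientation, the comparison should not depend on these choices. One can then use the Gromov-Wasserstein (GW) distance \citep{memoli}, or minimize the Wasserstein distance over isometries. Both options lead to non-convex problems, so families of distributions on which they simplify are valuable.

Gaussian mixture models (GMMs) are a natural candidate. Starting from the mixture Wasserstein distance $MW_2$ of \citet{chen} and \citet{dd}, \citet{sdd} defined three invariant distances: the embedded Wasserstein distance $EW_2$, its mixture version $MEW_2$, and the mixture Gromov-Wasserstein distance $MGW_2$. For non-degenerate Gaussians $\mu,\nu$ on $\R^d$ with covariance eigenvalues $\alpha_1\ge\dots\ge\alpha_d$ and $\beta_1\ge\dots\ge\beta_d$, their closed form \citep[Section 4.1]{sdd} reads
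\begin{equation}\label{eq:closed}
EW_2^2(\mu,\nu)=\sum_{i=1}^d\big(\sqrt{\alpha_i}-\sqrt{\beta_i}\big)^2 .
\end{equation}
Their optimal plan is Gaussian, so $MEW_2$ has the same value. A similar formula holds for the inner-product GW distance between centered Gaussians \citep{dds}; see \citet{danda} for the uncentered case. With \eqref{eq:closed}, each distribution is summarized once by a vector, and no pair has to be aligned. For mixtures, \citet{sdd} instead compute $MEW_2$ by solving a non-convex problem for each pair. It is natural to ask whether some richer list of invariants, such as moments, spectra or learned features, could extend \eqref{eq:closed} to mixtures with few components, at least up to a constant factor.

This is a question about the Euclidean distortion of an orbit space, the subject of bilipschitz invariant theory \citep{cahill,blum}. For a compact group acting orthogonally in finite dimension, the distortion is finite. It equals one for a single symmetric matrix up to conjugation, and is at most $\sqrt2$ for labeled point configurations up to isometries \citep{derksen,blum}. It is unbounded for unlabeled point clouds in $\R^3$ and for weighted graphs as their size grows \citep{ann,cahill,blum}. \citet{dym} prove a polynomial lower bound for point clouds, which applies to embeddings based on sorting. Polynomial lower bounds for all embeddings are known when the group may be chosen freely, as in the quotients by codes and lattices of \citet{khot}. The same freedom is used by \citet{burg} to encode lattices in orbits of tori. In our question the action is prescribed: the orthogonal group conjugates two covariance matrices. We know of no earlier polynomial lower bound on the distortion of this quotient.

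\paragraph{Contributions of the paper.}
We prove that the distortion jumps from $1$ to $\Omega(\sqrt d/\log d)$ when a second component is added (Theorem~\ref{thm:dist}). We also bound from below the number of bits needed to compare two mixtures by any method (Theorem~\ref{thm:comm}), and show that this bound is nearly optimal on the class of mixtures that we use (Theorem~\ref{thm:upper}). Section~\ref{sec:pairs} reduces four transport distances to one distance between pairs of matrices. Section~\ref{sec:code} contains the construction, which has two new ingredients. The first realizes linear equations over $\F$ through the two connected components of the orthogonal group of the plane. The second is a layered system of equations that can be realized in nearly linear dimension. Section~\ref{sec:bounds} derives the bounds, using the Fourier methods of \citet{khot} and \citet{ak}. The main text gives sketches, and the appendix gives complete proofs.

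\section*{Notation}
\begin{itemize}
\item $c$ and $C$ are positive universal constants that may change from line to line. The constants $d_0,D_0,h,c_1,C_1$ are also universal.
\item $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. For a pair $A=(A_1,A_2)$ of matrices, $\|A\|^2=\|A_1\|^2+\|A_2\|^2$.
\item $\mathbb O(d)$ is the orthogonal group, and $P\cdot A=(PA_1P^T,PA_2P^T)$.
\item $\mathrm N(0,\Sigma)$ is the centered Gaussian with covariance $\Sigma$, and $P_\#\mu$ is the image of $\mu$ by $P$.
\item For a binary vector $v$, $|v|$ is its number of ones. For $v\in\F^n$ we set $\wt(v)=|v|/n$. For a vector divided into blocks, $\wt$ is the \emph{sum} of the values of $\wt$ on the blocks.
\item $\xi\cdot b$ is the scalar product modulo $2$.
\end{itemize}

\section{Background: invariant distances, embeddings and protocols}

\subsection{Four invariant distances}
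Let $\mu,\nu$ be centered GMMs on $\R^d$. The quantity $W_2^2(\mu,\nu)$ is the infimum of $\E\|X-Y\|^2$ over the couplings $(X,Y)$ of $\mu$ and $\nu$. Allowing only couplings that are finite GMMs, possibly degenerate, gives $MW_2^2(\mu,\nu)$. A translation can only increase these costs between centered measures. The distances of \citet{sdd} are therefore
\[
EW_2(\mu,\nu)=\inf_{P\in\mathbb O(d)}W_2(\mu,P_\#\nu),\qquad
MEW_2(\mu,\nu)=\inf_{P\in\mathbb O(d)}MW_2(\mu,P_\#\nu).
\]
With $(X',Y')$ an independent copy of $(X,Y)$, and infima over all couplings, the two GW distances that we consider are
\begin{align*}
GW_{\rm ip}^2(\mu,\nu)&=\inf\E\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big)^2,\\
GW_{\rm sq}^2(\mu,\nu)&=\inf\E\big(\|X-X'\|^2-\|Y-Y'\|^2\big)^2 .
\end{align*}
\textbf{Throughout the paper, $\W$ is any one of $EW_2$, $MEW_2$, $GW_{\rm ip}$ and $GW_{\rm sq}$.}

\subsection{Distortion and communication}
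A map $\varphi$ from a pseudometric space $(\G,\W)$ to a normed space has \emph{distortion} at most $\kappa$ if, for some $\alpha>0$,
\[
\alpha\W(\mu,\nu)\le\|\varphi(\mu)-\varphi(\nu)\|\le\kappa\alpha\W(\mu,\nu)\qquad\text{for all }\mu,\nu\in\G .
\]

In the \emph{$(r,D)$-problem} on $\G$, Alice knows $\mu\in\G$ and Bob knows $\nu\in\G$. They share unlimited randomness, have unlimited computing power, and exchange messages that determine an answer. With probability at least $2/3$, they must accept if $\W(\mu,\nu)\le r$ and reject if $\W(\mu,\nu)\ge Dr$. The cost of a protocol is the largest number of bits exchanged. This model includes every method that compresses the two distributions separately and then compares the summaries. For single Gaussians and $EW_2$, formula \eqref{eq:closed} and the sketches of \citet{kor} give, for each $D>1$, a cost independent of $d$.

\section{Two-component mixtures and pairs of matrices}\label{sec:pairs}

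We work near the rotation-invariant mixture $\frac12\mathrm N(0,\Id)+\frac12\mathrm N(0,2\Id)$.

\begin{definition}
A $d\times d$ matrix is \emph{admissible} if it is symmetric, has trace zero, and has Frobenius norm at most $1/4$. The class $\G_d$ consists of the mixtures
\[
\mu_A=\tfrac12\mathrm N(0,\Id+A_1)+\tfrac12\mathrm N(0,2\Id+A_2)
\]
with $A_1,A_2$ admissible. We set $\rho(A,B)=\min_{P\in\mathbb O(d)}\|A-P\cdot B\|$.
\end{definition}

All covariance eigenvalues in this class lie in $[3/4,9/4]$. The four distances agree on it up to factors that do not depend on the dimension.

\begin{proposition}\label{prop:equiv}
For $d\ge d_0$ and $\mu_A,\mu_B\in\G_d$,
\begin{gather}
\tfrac1{108}\|A-B\|\le W_2(\mu_A,\mu_B)\le MW_2(\mu_A,\mu_B)\le\|A-B\|,\label{eq:w2}\\
\tfrac1{108}\rho(A,B)\le\W(\mu_A,\mu_B)\le5\rho(A,B).\label{eq:equiv}
\end{gather}
\end{proposition}

\begin{proof}[Sketch of proof]
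The upper bounds come from coupling corresponding components. For the lower bounds, the two components concentrate near different spheres. Each covariance can thus be read by integrating quadratic forms with a radial cutoff. See Appendix~\ref{app:equiv}.
\end{proof}

We use the first covariance to restrict the isometries that matter.

\begin{definition}
Let $\Lambda\neq0$ be admissible, and let $\gamma$ be the smallest gap between its distinct eigenvalues. The class $\G_d(\Lambda)$ consists of the $\mu_A\in\G_d$ with $A_1=\Lambda$ and $\|A_2\|\le\gamma/4$. We write $\mathbb O_\Lambda$ for the group of orthogonal matrices that commute with $\Lambda$, and $\rho_\Lambda(A,B)=\min_{P\in\mathbb O_\Lambda}\|A-P\cdot B\|$.
\end{definition}

Lemma~\ref{lem:block} shows that $\rho\le\rho_\Lambda\le\sqrt2\rho$ on $\G_d(\Lambda)$. If the eigenvalues of $\Lambda$ are simple or double, an alignment therefore amounts to a list of signs and of elements of $\mathbb O(2)$.

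\section{Mixtures indexed by binary vectors}\label{sec:code}

\subsection{A layered system of equations}
Fix $t\ge1$. Let $n_k=64\cdot16^k$, $m=n_t$ and $\delta=1/2000$, and consider the spaces
\[
\B=\prod_{k=0}^t\F^{n_k},\qquad \X=\prod_{k=0}^{t-1}\big(\F^{n_k}\times\F^{n_k}\big).
\]
An element of $\B$ has $t+1$ blocks, which we call layers. An element of $\X$ has $2t$ blocks. Let $u\in\B$ be equal to one on layer $0$ and to zero elsewhere.

\begin{proposition}\label{prop:system}
There is a binary matrix $\Gamma\colon\X\to\B$, with at most $h$ ones in each row and each column, such that
\begin{itemize}
\item[(i)] $\wt(u+\Gamma x)\ge1/10$ for every $x\in\X$;
\item[(ii)] $\wt(\Gamma^T\xi)+\wt(\xi_t)\ge\delta/2$ for every $\xi=(\xi_0,\dots,\xi_t)\in\B$ with $\xi\cdot u=1$.
\end{itemize}
\end{proposition}

\begin{proof}[Sketch of proof]
Consecutive layers are joined by sparse random matrices. At each layer, these matrices restore the relative weight of a vector to a fixed threshold, so no loss accumulates with $t$. Such cascades are familiar from the codes of \citet{spielman}. Here one cascade has to control both $\Gamma$ and $\Gamma^T$. See Appendix~\ref{app:system}.
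\end{proof}

Call a \emph{move} a column of $\Gamma$ or a basis vector of the last layer. By (i), $u$ is not a sum of few moves. By (ii), every character that detects $u$ detects a constant fraction of the moves in some block, or such a fraction in total over the blocks.

\subsection{Realizing the equations by covariance matrices}

\begin{proposition}\label{prop:encode}
Let $d\ge\max\{d_0,8h(t+1)m\}$. There are an admissible $\Lambda$ whose eigenvalues have multiplicity at most two, a number $\eta>0$, and mixtures $(\mu_b)_{b\in\B}$ in $\G_d(\Lambda)$ such that, for all $b,b'\in\B$,
\[
c_1\eta^2\min_{x\in\X}\wt(b+b'+\Gamma x)\le\W^2(\mu_b,\mu_{b'})\le C_1\eta^2\min_{x\in\X}\Big(\wt(b+b'+\Gamma x)+\frac{|x|}m\Big).
\]
Here $0<c_1\le1\le C_1$, and $\|\Lambda\|$ can be taken arbitrarily small.
\end{proposition}

\begin{proof}[Sketch of proof]
The second covariance is built from a graph whose vertices are the eigenspaces of $\Lambda$. The alignment cost becomes a synchronization energy, as in \citet{bss}. A path of planes contributes $\sum_l\|Q_{l+1}-Q_l\|^2$, with $Q_l\in\mathbb O(2)$. Along a path of length $L$, one can go from $Q$ to $-Q$ by small rotations, at cost $O(1/L)$. Changing the determinant costs at least $4$, whatever the length. The path thus makes it cheap to change two signs together and expensive to change only one. See Appendix~\ref{app:encode}.
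\end{proof}

The layers are what keeps the dimension small. An equation of layer $k$ has weight $1/n_k$, so paths of length about $m/n_k$ bring the squared length of a move down to $O(\eta^2/m)$. Each layer then uses only $O(m)$ dimensions.

From now on $d$ is large, $t$ is the largest integer with $8h(t+1)n_t\le d$, and $\Lambda_d$ is a matrix given by Proposition~\ref{prop:encode}. We enlarge $d_0$ so that $t\ge1$. Then $t\le\log d$ and $d<128h(t+2)m$, hence
\begin{equation}\label{eq:mt}
\frac mt\ge\frac{c\,d}{\log^2d}.
\end{equation}

\section{Bounds on embeddings and protocols}\label{sec:bounds}

\subsection{Distortion of feature maps}

\begin{theorem}\label{thm:dist}
Let $d\ge d_0$ and $0<\theta\le1$. Every map from $(\G_d(\Lambda_d),\W^\theta)$ to a Hilbert space has distortion at least
\[
c\,\Big(\frac{\sqrt d}{\log d}\Big)^{\theta}.
\]
Every map from $(\G_d(\Lambda_d),\W)$ to an $L^1$ space has distortion at least $c\sqrt d/\log d$.
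\end{theorem}

\begin{proof}[Sketch of proof]
Adding $O(t)$ random moves to $b$ displaces $\mu_b$ by $O(\eta\sqrt{t/m})$, while adding $u$ displaces it by $\Omega(\eta)$. By Proposition~\ref{prop:system}(ii) and Parseval's identity, a Hilbert-valued map varies on average almost as much under the first operation as under the second, up to a constant. See Appendix~\ref{app:dist}.
\end{proof}

The bound passes to every larger class, in particular to all centered two-component GMMs. It also limits the strategy of choosing a pose for each mixture once, for instance by aligning it with a random template.

\begin{corollary}\label{cor:pose}
Let $d\ge d_0$, and let $(P_\mu)_{\mu\in\G_d}$ be random orthogonal matrices on a common probability space. Suppose that $\E\,W_2\big((P_\mu)_\#\mu,(P_\nu)_\#\nu\big)\le\kappa\,MEW_2(\mu,\nu)$ for all $\mu,\nu\in\G_d$. Then $\kappa\ge c\sqrt d/\log d$.
\end{corollary}

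\subsection{Number of bits needed to compare two mixtures}

\begin{theorem}\label{thm:comm}
Let $d\ge d_0$ and $D>1$. There is $r>0$ such that every protocol for the $(r,D)$-problem on $\G_d(\Lambda_d)$ has cost at least $c\,d/(D^2\log^2d)$.
\end{theorem}

\begin{proof}[Sketch of proof]
After $O(st)$ random moves, the Fourier coefficients that detect $u$ are multiplied by at most $e^{-\delta s}$. Deciding whether $u$ has been added then takes $\Omega(s)$ bits. The two cases remain a factor $D$ apart for $s$ of order $m/(tD^2)$. See Appendix~\ref{app:comm}.
\end{proof}

On this class, the dependence on both $d$ and $D$ is optimal up to the logarithms.

\begin{theorem}\label{thm:upper}
Let $d\ge d_0$, $D\ge D_0$ and $r>0$. If the eigenvalues of an admissible $\Lambda$ have multiplicity at most two, the $(r,D)$-problem on $\G_d(\Lambda)$ has a protocol of cost at most $C(1+d/D^2)$. On the whole class $\G_d$, it has a protocol of cost at most $C(1+d^2/D^2)$.
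\end{theorem}

\begin{proof}[Sketch of proof]
Each party smooths the orbit of its pair of matrices by Gaussian noise. Close orbits give laws with small relative entropy, and distant orbits give almost disjoint laws. Correlated sampling \citep{br,li} separates the two cases. See Appendix~\ref{app:upper}.
\end{proof}

\section{Conclusion and perspectives}

The Euclidean formula \eqref{eq:closed} does not extend beyond one component. With two components, any Hilbertian substitute for $EW_2$ or $MEW_2$ loses a factor $\Omega(\sqrt d/\log d)$. This happens in every neighborhood of one fixed, well-conditioned mixture. The results are worst-case and asymptotic, and our constants are very poor. They say nothing about low-dimensional data such as three-dimensional shapes.

They also do not apply to $MGW_2$. Between equally weighted two-component mixtures, that distance sees each mixture only through the $W_2$ distance between its two components. It is easy to compute there, but it vanishes on many pairs that are not isometric.

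\paragraph{Perspectives for future work.}
We do not prove that $1/2$ is the optimal exponent in Theorem~\ref{thm:dist}. On the whole class $\G_d$, and for large constant $D$, our bounds leave the number of bits between $d/\log^2d$ and $d^2$. By Theorem~\ref{thm:upper}, a polynomially larger lower bound on this number cannot come from a class $\G_d(\Lambda)$ with only simple and double eigenvalues.

\appendix
\section*{Organization of the appendix}
Appendix~\ref{app:lemmas} proves three independent lemmas. Appendix~\ref{app:proofs} proves the results of the main text, in the order in which they were stated.

\section{Technical lemmas}\label{app:lemmas}

\subsection{Comparison with the GW distances}
The first inequality below is a form of the comparison in \citet[Lemma 3.2]{zhang}.

\begin{lemma}\label{lem:gw}
If $\mu,\nu$ are centered GMMs on $\R^d$ with covariance matrices $\succeq\Id$, then $EW_2(\mu,\nu)\le GW_{\rm ip}(\mu,\nu)\le\frac12GW_{\rm sq}(\mu,\nu)$.
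\end{lemma}

\begin{proof}
Fix a coupling. Put $U=\|X\|^2-\|Y\|^2$ and $V=\langle X,X'\rangle-\langle Y,Y'\rangle$. Centering gives $\E[UV]=0$, so
\begin{equation}\label{eq:gwsplit}
\E\big(\|X-X'\|^2-\|Y-Y'\|^2\big)^2=2\E U^2+2(\E U)^2+4\E V^2 .
\end{equation}
This proves the second inequality.

By polar decomposition, we can apply an orthogonal map to $Y$ so that $K=\E[XY^T]$ is symmetric and positive semi-definite. This does not change $V$. Put $S=X+Y$ and $R=X-Y$, and write $\Sigma$ for covariance matrices. Then $2V=\langle S,R'\rangle+\langle R,S'\rangle$, and $\E[SR^T]=\Sigma_X-\Sigma_Y$ is symmetric. Hence
\[
\E V^2=\tfrac12\tr(\Sigma_S\Sigma_R)+\tfrac12\|\Sigma_X-\Sigma_Y\|^2 .
\]
Since $\Sigma_S=\Sigma_X+\Sigma_Y+2K\succeq2\Id$, we get $\E V^2\ge\tr\Sigma_R\ge EW_2^2(\mu,\nu)$.
\end{proof}

\subsection{Rounding to a block-diagonal isometry}

\begin{lemma}\label{lem:block}
If $\mu_A,\mu_B\in\G_d(\Lambda)$, then $\rho(A,B)\le\rho_\Lambda(A,B)\le\sqrt2\rho(A,B)$.
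\end{lemma}

\begin{proof}
The first inequality is clear. Let $P$ attain $\rho(A,B)$, and let $P_0$ be its block-diagonal part with respect to the eigenspaces of $\Lambda$. Then $\gamma\|P-P_0\|\le\|\Lambda P-P\Lambda\|$. Replace each block of $P_0$ by an orthogonal polar factor, to obtain $P'\in\mathbb O_\Lambda$. The singular values of $P_0$ are at most one, and their sum is $\tr(P^TP')$. Thus $\tr(P^TP')\ge\|P_0\|^2$, and
\[
\|P-P'\|^2\le2d-2\|P_0\|^2=2\|P-P_0\|^2 .
\]
As $\|A_2\|+\|B_2\|\le\gamma/2$, it follows that
\[
\|A_2P'-P'B_2\|\le\|A_2P-PB_2\|+\|\Lambda P-P\Lambda\|\le\sqrt2\rho(A,B).\qedhere
\]
\end{proof}

\subsection{Sparse random matrices}

\begin{lemma}\label{lem:sparse}
For each $\varepsilon\in(0,1)$ there is an integer $\Delta(\varepsilon)$ with the following property. Let $64\le n\le16n'$, and let $\mathcal S$ be a set of at most $e^{n/10}$ pairs $(y,z)\in\F^{n'}\times\F^n$, all with $\wt(y)\ge\varepsilon$. Then some $n\times n'$ binary matrix $M$, with at most $\Delta(\varepsilon)$ ones in each row and column, satisfies $\wt(My+z)\ge1/5$ for all $(y,z)\in\mathcal S$.
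\end{lemma}

\begin{proof}
Let $\lambda=2/\varepsilon$ and $\Delta=\lceil680\lambda^2\rceil$. Draw the entries of $M$ independently, equal to one with probability $p=\min\{1/2,\lambda/n'\}$. For $(y,z)\in\mathcal S$ we have $(1-2p)^{|y|}\le e^{-4}<0.02$. The coordinates of $My+z$ are thus independent, and each equals one with probability at least $0.49$. By Hoeffding's inequality, the probability that $\wt(My+z)<1/4$ for some pair in $\mathcal S$ is at most
\[
e^{n/10}e^{-2(0.24)^2n}=e^{-0.0152n}<1/2 .
\]

Now erase every one that lies in a row or column with more than $\Delta$ ones. Given that an entry is one, the expected number of other ones is at most $\lambda$ in its row and $16\lambda$ in its column. So it is erased with probability at most $17\lambda/\Delta$. The expected number of erased entries is at most $17\lambda^2n/\Delta\le n/40$. With probability at least $1/2$, at most $n/20$ entries are erased. Some matrix has both good properties, and after erasure it satisfies $\wt(My+z)\ge1/4-1/20=1/5$ on $\mathcal S$.
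\end{proof}

\section{Proofs of the theoretical results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

\emph{Upper bounds.} For $k=1,2$, let $S_k=(k\Id+A_k)^{1/2}$ and $T_k=(k\Id+B_k)^{1/2}$. Their eigenvalues lie in $[\sqrt3/2,3/2]$. If $S_ka=\alpha a$ and $T_kb=\beta b$, then $a^T(A_k-B_k)b=(\alpha+\beta)\,a^T(S_k-T_k)b$. Summing squares over two orthonormal eigenbases gives $\|S_k-T_k\|\le\|A_k-B_k\|$.

Let $Z$ be a standard Gaussian vector, and let $J$ be independent and uniform on $\{1,2\}$. The coupling $(X,Y)=(S_JZ,T_JZ)$ is a GMM, and its cost is $\E\|S_J-T_J\|^2\le\frac12\|A-B\|^2$. This proves the upper bound in \eqref{eq:w2}.

For this coupling, the variables in \eqref{eq:gwsplit} are
\[
U=Z^T(A_J-B_J)Z,\qquad V=Z^T(S_JS_{J'}-T_JT_{J'})Z'.
\]
The traces vanish, so $\E U=0$ and $\E U^2=\|A-B\|^2$. Also $\|S_kS_l-T_kT_l\|\le\frac32(\|S_k-T_k\|+\|S_l-T_l\|)$, so $\E V^2\le\frac92\|A-B\|^2$. Hence
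\begin{equation}\label{eq:gwup}
GW_{\rm sq}^2(\mu_A,\mu_B)\le20\|A-B\|^2 .
\end{equation}

\emph{Lower bound.} Let $\chi_1(x)$ equal one for $\|x\|\le1.1\sqrt d$, equal zero for $\|x\|\ge1.3\sqrt d$, and be affine in $\|x\|$ in between. Let $\chi_2=1-\chi_1$. Fix a symmetric $M$ with $\|M\|=1$, and put $f_k(x)=\chi_k(x)\,x^TMx$. Outside two spheres,
\[
\|\nabla f_k(x)\|\le2\|Mx\|+\frac5{\sqrt d}\cdot1.3\sqrt d\,\|Mx\|\le9\|Mx\| .
\]
Integrating on a segment gives $|f_k(x)-f_k(y)|\le\frac92(\|Mx\|+\|My\|)\|x-y\|$. Under both mixtures $\E\|MX\|^2\le9/4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:test}
2\Big|\int f_k\,\mathrm d(\mu_A-\mu_B)\Big|\le27\,W_2(\mu_A,\mu_B).
\end{equation}

Let $g_{kl}(x)=f_k(x)-\mathbf 1_{k=l}\,x^TMx$, so that $|g_{kl}(x)|\le(1-\chi_l(x))\|x\|^2$. Let $X\sim\mathrm N(0,\Sigma)$, where $\Sigma-l\Id$ is admissible. Then $\E\|X\|^2=ld$, and Bernstein's inequality gives $\mathbb P(|\|X\|^2-ld|\ge d/5)\le2e^{-cd}$. Outside this event, $\chi_l(X)=1$. Since $\E\|X\|^8\le Cd^4$, we get $\E g_{kl}(X)^2\le1/16$ for $d\ge d_0$, uniformly in $M$ and $\Sigma$.

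Let $\Sigma$ move along the segment from $l\Id+B_l$ to $l\Id+A_l$. The matrix $\Sigma-l\Id$ stays admissible. The derivative of the Gaussian log-density along this segment has $L^2$ norm
\[
2^{-1/2}\|\Sigma^{-1/2}(A_l-B_l)\Sigma^{-1/2}\|\le\|A_l-B_l\| .
\]
So the integral of $g_{kl}$ changes by at most $\frac14\|A_l-B_l\|$ between the endpoints. Write $\sigma=\|A_1-B_1\|+\|A_2-B_2\|$. With \eqref{eq:test}, we obtain
\[
|\tr M(A_k-B_k)|\le27\,W_2(\mu_A,\mu_B)+\sigma/4 .
\]
Taking the supremum over $M$ and summing over $k$ gives $\sigma\le108\,W_2(\mu_A,\mu_B)$. This completes \eqref{eq:w2}.

Finally, $P_\#\mu_B=\mu_{P\cdot B}$. Minimizing \eqref{eq:w2} and \eqref{eq:gwup} over $P$ gives $\rho/108\le EW_2\le MEW_2\le\rho$ and $GW_{\rm sq}\le5\rho$. Every mixture in $\G_d$ has covariance $\succeq\frac54\Id$, so Lemma~\ref{lem:gw} gives the remaining cases of \eqref{eq:equiv}. \qed

\subsection{Proof of Proposition~\ref{prop:system}}\label{app:system}

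Let $\Delta_1=\Delta(1/10)$, $\varepsilon=\delta/(32\Delta_1)$, $\Delta_2=\Delta(\varepsilon)$ and $h=1+\Delta_1+\Delta_2$. For $1\le k\le t$ we choose two $n_k\times n_{k-1}$ binary matrices $H_k$ and $F_k$.

At most $(e/\delta)^{\delta n_k}\le e^{n_{k-1}/10}$ vectors $\xi\in\F^{n_k}$ have $\wt(\xi)\le\delta$. Lemma~\ref{lem:sparse} therefore gives $H_k^T$, with at most $\Delta_2$ ones per row and column, such that
\begin{equation}\label{eq:H}
\varepsilon\le\wt(\xi)\le\delta\quad\Longrightarrow\quad\wt(H_k^T\xi)\ge1/5 .
\end{equation}
There are at most $4^{n_{k-1}}\le e^{n_k/10}$ pairs $(v,H_kw)$ with $v,w\in\F^{n_{k-1}}$. The same lemma gives $F_k$, with at most $\Delta_1$ ones per row and column, such that
\begin{equation}\label{eq:F}
\wt(v)\ge1/10\quad\Longrightarrow\quad\wt(F_kv+H_kw)\ge1/5\ \text{ for every }w .
\end{equation}
For $x=(v_k,w_k)_{0\le k<t}\in\X$, set $v_t=0$ and define
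\[
(\Gamma x)_0=v_0,\qquad(\Gamma x)_k=v_k+F_kv_{k-1}+H_kw_{k-1}\quad(1\le k\le t).
\]
Each row and column of $\Gamma$ has at most $h$ ones.

(i) Suppose that $\wt(u+\Gamma x)<1/10$. Layer $0$ gives $\wt(v_0)>9/10$. If $\wt(v_{k-1})\ge1/10$, then layer $k$ and \eqref{eq:F} give $\wt(v_k)>1/5-1/10$. By induction $v_t\ne0$, a contradiction.

(ii) The blocks of $\Gamma^T\xi$ are $\xi_{k-1}+F_k^T\xi_k$ and $H_k^T\xi_k$, for $1\le k\le t$. Suppose that $\xi\cdot u=1$ and $\wt(\Gamma^T\xi)<\delta/2$. Then $\xi_0\neq0$, so $\wt(\xi_0)\ge1/64>\delta$. If $\wt(\xi_{k-1})>\delta$, then $\wt(F_k^T\xi_k)>\delta/2$. Since $|F_k^T\xi_k|\le\Delta_1|\xi_k|$, this implies $\wt(\xi_k)\ge\varepsilon$. But $\wt(H_k^T\xi_k)<1/5$, so \eqref{eq:H} forces $\wt(\xi_k)>\delta$. By induction $\wt(\xi_t)>\delta$, which proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:encode}}\label{app:encode}

\emph{The space.} For a row $j$ of $\Gamma$ in layer $k$, put $\omega_j=n_k^{-1/2}$ and $L_j=2m/n_k\ge2$. We split $\R^d$ into coordinate subspaces, called vertices:
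\begin{itemize}
\item a line $o$, and a line $i$ for each column $i$ of $\Gamma$;
\item lines $z_{j,0},\dots,z_{j,h}$ for each row $j$;
\item planes $(j,a,l)$ for each row $j$, each $1\le a\le h$ and each $1\le l\le L_j$.
\end{itemize}
These use at most $1+m+2m(h+1)+4h(t+1)m\le8h(t+1)m$ dimensions. The remaining coordinates are further lines, which stay isolated. Choose an admissible $\Lambda$, as small as desired, whose eigenspaces are exactly the vertices. An element $P$ of $\mathbb O_\Lambda$ consists of a sign $P_v$ for each line $v$ and a matrix $P_v\in\mathbb O(2)$ for each plane $v$.

\emph{The matrices.} Let $p(j,1),\dots,p(j,h)$ list the columns in which row $j$ has a one, completed by copies of $o$. Let $e_1,e_2$ be the basis of $\R^2$. For $b\in\B$, the symmetric matrix $M_b$ has the following blocks and their transposes, and is zero elsewhere.
\[
\begin{array}{ll|ll}
\text{position}&\text{block}&\text{position}&\text{block}\\\hline
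z_{j,0},\ o&\omega_j&z_{j,h},\ o&(-1)^{b_j}\omega_j\\
(j,a,1),\ z_{j,a-1}&\omega_je_1&(j,a,1),\ p(j,a)&\omega_je_2\\
(j,a,L_j),\ z_{j,a}&\omega_je_1&(j,a,L_j),\ o&\omega_je_2\\
(j,a,l),\ (j,a,l+1)&\omega_j\Id_2&&
\end{array}
\]
The positions are distinct and off the diagonal. So $M_b$ has trace zero, and its norm does not depend on $b$. Set $\eta=\gamma/(4\|M_b\|)$ and $\mu_b=\mu_{(\Lambda,\eta M_b)}\in\G_d(\Lambda)$.

Fix $b,b'$, and let $\mathcal E(P)=\frac12\|M_bP-PM_{b'}\|^2$. By Proposition~\ref{prop:equiv} and Lemma~\ref{lem:block}, $\W^2(\mu_b,\mu_{b'})$ is within universal factors of $\eta^2\min_{\mathbb O_\Lambda}\mathcal E$. For $P\in\mathbb O_\Lambda$, put $Q_{j,a,l}=P_{(j,a,l)}$ for $1\le l\le L_j$, and
\[
Q_{j,a,0}=\diag(P_{z_{j,a-1}},P_{p(j,a)}),\qquad Q_{j,a,L_j+1}=\diag(P_{z_{j,a}},P_o).
\]
The blocks of $M_bP-PM_{b'}$ in two transposed positions have the same norm. Summing over the table gives
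\begin{equation}\label{eq:energy}
\begin{split}
\mathcal E(P)=\sum_j\omega_j^2\Big[&(P_{z_{j,0}}-P_o)^2+\big(P_{z_{j,h}}-(-1)^{b_j+b_j'}P_o\big)^2\\
&+\sum_{a=1}^h\sum_{l=0}^{L_j}\|Q_{j,a,l+1}-Q_{j,a,l}\|^2\Big].
\end{split}
\end{equation}

\emph{Lower bound.} Replacing $P$ by $-P$, we may assume $P_o=1$. Define $x\in\X$ by $P_i=(-1)^{x_i}$. Two orthogonal matrices $Q,Q'$ with opposite determinants satisfy $\|Q-Q'\|^2\ge4$, because $Q^TQ'$ has the eigenvalue $-1$.

Suppose that the bracket of row $j$ in \eqref{eq:energy} is less than $4$. Then $P_{z_{j,0}}=1$ and $P_{z_{j,h}}=(-1)^{b_j+b_j'}$. Moreover $\det Q_{j,a,l}$ does not depend on $l$, so $P_{z_{j,a}}=P_{z_{j,a-1}}P_{p(j,a)}$ for each $a$. Multiplying these identities gives $(\Gamma x)_j=b_j+b_j'$. Every row that violates this equation thus contributes at least $4\omega_j^2$, and
\[
\mathcal E(P)\ge4\wt(b+b'+\Gamma x).
\]

\emph{Upper bound.} Given $x\in\X$, set $P_o=P_{z_{j,0}}=1$, $P_i=(-1)^{x_i}$ and $P_{z_{j,a}}=P_{z_{j,a-1}}P_{p(j,a)}$. Give the isolated lines any sign. The first two terms in \eqref{eq:energy} contribute $4\wt(b+b'+\Gamma x)$ in total. Also,
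\[
Q_{j,a,L_j+1}=P_{p(j,a)}\,Q_{j,a,0}.
\]
If $P_{p(j,a)}=1$, take $Q_{j,a,l}$ constant in $l$. Otherwise, let $Q_{j,a,l}$ be $Q_{j,a,0}$ multiplied by the rotation of angle $\pi l/(L_j+1)$. A rotation of angle $\alpha$ is at squared distance at most $2\alpha^2$ from $\Id_2$. So this path contributes at most $2\pi^2\omega_j^2/L_j=\pi^2/m$. There are at most $h|x|$ such paths. Hence
\[
\mathcal E(P)\le4\wt(b+b'+\Gamma x)+\pi^2h|x|/m ,
\]
which completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:dist} and Corollary~\ref{cor:pose}}\label{app:dist}

\emph{Random moves.} Let $s>0$. Attach a Poisson variable of mean $s/n_k$ to each coordinate of each block of $\X$ of size $n_k$. Attach one of mean $s/m$ to each coordinate of the last layer of $\B$. Take all these variables independent. Their parities define $x\in\X$ and a vector $y\in\B$ supported on the last layer. Their sum $N$ satisfies $|x|+|y|\le N$ and $\E N=(2t+1)s\le3ts$.

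Put $\zeta=\Gamma x+y$. Propositions~\ref{prop:encode} and~\ref{prop:system}(i) give, for every $b\in\B$,
\begin{equation}\label{eq:nearfar}
\W^2(\mu_b,\mu_{b+\zeta})\le C_1\eta^2\frac Nm,\qquad
\W^2(\mu_b,\mu_{b+\zeta+u})\ge c_1\eta^2\Big(\frac1{10}-\frac Nm\Big).
\end{equation}
They also give $\W^2(\mu_b,\mu_{b+u})\ge c_1\eta^2/10$. A Poisson variable $K$ of mean $a$ has $\E(-1)^K=e^{-2a}$. Hence
\[
\lambda(\xi):=\E(-1)^{\xi\cdot\zeta}=\exp\big(-2s\,(\wt(\Gamma^T\xi)+\wt(\xi_t))\big),
\]
and Proposition~\ref{prop:system}(ii) yields
\begin{equation}\label{eq:decay}
0\le\lambda(\xi)\le e^{-\delta s}\qquad\text{whenever }\xi\cdot u=1 .
\end{equation}

\emph{Hilbert spaces.} Suppose that $\W^\theta(\mu,\nu)\le\|\varphi(\mu)-\varphi(\nu)\|\le\kappa\W^\theta(\mu,\nu)$ on $\G_d(\Lambda_d)$. Expand $f(b)=\varphi(\mu_b)$ as $\sum_\xi\hat f(\xi)(-1)^{\xi\cdot b}$. Take $s=1$, and let $b$ be uniform and independent of $\zeta$. By Parseval's identity and \eqref{eq:decay},
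\begin{align*}
\E\|f(b+\zeta)-f(b)\|^2&=2\sum_\xi(1-\lambda(\xi))\|\hat f(\xi)\|^2\\
&\ge2(1-e^{-\delta})\sum_{\xi\cdot u=1}\|\hat f(\xi)\|^2=\frac{1-e^{-\delta}}2\,\E\|f(b+u)-f(b)\|^2 .
\end{align*}
By \eqref{eq:nearfar} and Jensen's inequality, the left side is at most $\kappa^2(3C_1\eta^2t/m)^\theta$. The last expectation is at least $(c_1\eta^2/10)^\theta$. So $\kappa^2\ge c(m/t)^\theta$, and \eqref{eq:mt} gives the claim.

\emph{The space $L^1$.} The square root of the $L^1$ distance is isometric to a subset of a Hilbert space. A map of distortion $\kappa$ into $L^1$ thus gives a Hilbert-valued map of distortion $\sqrt\kappa$ for $\W^{1/2}$. The case $\theta=1/2$ finishes the proof of Theorem~\ref{thm:dist}.

\emph{Poses.} Send $\mu=\mu_A$ to the random pair $P_\mu\cdot A$, with norm $\E\|\cdot\|$. This normed space embeds isometrically in an $L^1$ space, since Euclidean spaces do. For $\nu=\mu_B$, \eqref{eq:w2} and the hypothesis of the corollary give
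\[
MEW_2(\mu,\nu)\le\E\|P_\mu\cdot A-P_\nu\cdot B\|\le108\kappa\,MEW_2(\mu,\nu).
\]
Theorem~\ref{thm:dist} then implies $108\kappa\ge c\sqrt d/\log d$. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}\label{app:comm}

Use the random moves of Appendix~\ref{app:dist}, with
\[
s=\frac{c_1m}{1200\,C_1tD^2},\qquad r^2=\frac{c_1\eta^2}{20D^2}.
\]
With probability at least $0.95$ we have $N\le60ts$, and then $N/m\le1/20$. On this event, \eqref{eq:nearfar} gives $\W(\mu_b,\mu_{b+\zeta})\le r$ and $\W(\mu_b,\mu_{b+\zeta+u})\ge Dr$.

Let $b$ be uniform, and consider a protocol of cost $\ell$. Its acceptance probabilities on these two random inputs differ by at least $0.95/3-0.05>1/4$. Fix the shared randomness so that this remains true. The accepted pairs $(b,b')$ then form a disjoint union of at most $2^\ell$ product sets, one for each accepting transcript. Let $f(b)g(b')$ be the indicator of one of them. By \eqref{eq:decay}, Parseval's identity and the Cauchy--Schwarz inequality,
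\[
\E f(b)g(b+\zeta)-\E f(b)g(b+\zeta+u)=2\sum_{\xi\cdot u=1}\lambda(\xi)\hat f(\xi)\hat g(\xi)\le2e^{-\delta s}.
\]
Thus $2^{\ell+1}e^{-\delta s}\ge1/4$, and $\ell+3\ge\delta s$. An empty transcript cannot distinguish the two inputs, so $\ell\ge1$. Therefore $\ell\ge\delta s/4$, and \eqref{eq:mt} concludes. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\mathcal V$ be the Euclidean space of pairs of symmetric matrices. Let $G$ be $\mathbb O_\Lambda$ or $\mathbb O(d)$. In a suitable basis, the elements of $G$ are described by $q$ matrix entries, with $q\le2d$ in the first case and $q=d^2$ in the second. By Proposition~\ref{prop:equiv} and Lemma~\ref{lem:block}, it suffices to treat the distance $\rho_G(A,B)=\min_{P\in G}\|A-P\cdot B\|$. We solve its $(r,D)$-problem for $D\ge20$ with $C(1+q/D^2)$ bits.

\emph{A Gaussian supremum.} Suppose that $\rho_G(A,B)>0$. Let $T$ be the set of unit vectors in the directions $P\cdot B-A$, for $P\in G$. For fixed $z\in\mathcal V$, the quantity $\langle z,P\cdot B-A\rangle$ is a polynomial of degree at most two in $q$ variables. By \citet{warren}, $n\ge q$ such polynomials have at most $(8en/q)^q$ strict sign patterns. Subtracting a small constant from each gives the same bound for the patterns of the predicate ``$>0$''. So the half-spaces $\{z:\langle z,v\rangle>0\}$, $v\in T$, have Vapnik--Chervonenkis dimension at most $8q$.

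By \citet{haussler}, a class of dimension $k$ contains at most $e(k+1)(2e/\varepsilon)^k$ sets whose pairwise symmetric differences have probability more than $\varepsilon$. Under the standard Gaussian measure, the half-spaces of $v$ and $v'$ differ with probability at least $\|v-v'\|/\pi$. Hence $T$ has $\varepsilon$-nets of size $(C/\varepsilon)^{Cq}$ for $0<\varepsilon\le2$. Let $Z$ be a standard Gaussian vector of $\mathcal V$. Dudley's entropy bound gives $\E\sup_{v\in T}\langle Z,v\rangle\le w$, where $w=C\sqrt q$ and we may take $w\ge10$. Gaussian concentration then gives
\begin{equation}\label{eq:width}
\mathbb P\Big(\sup_{v\in T}\langle Z,v\rangle\ge2w\Big)\le e^{-w^2/2};
\end{equation}
see \citet{blm} for both inequalities.

\emph{The protocol.} Put $\sigma=Dr/(4w)$, $\beta=10(1+8w^2/D^2)$ and $R=3e^\beta$. Let $p_A$ be the density of $P\cdot(A+\sigma Z)$, with $P$ Haar distributed on $G$. The parties share a Poisson process $(z_i,\tau_i)$ with Lebesgue intensity on $\mathcal V\times\R_+$. Each point carries an independent uniform label of $\lceil\log_2(10R)\rceil$ bits.

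Alice selects the point that minimizes $\tau_i/p_A(z_i)$ and sends its label. The selected $z_i$ has density $p_A$, and the minimum is exponential with mean one. Bob lists the points with $\tau_i\le R\,p_B(z_i)$, of which there are $R$ on average. He announces acceptance if one of them carries the received label. The cost is at most $C(1+q/D^2)$.

\emph{Close inputs.} If $\rho_G(A,B)\le r$, the data processing inequality gives
\[
\mathrm{KL}(p_A|p_B)\le r^2/(2\sigma^2)=8w^2/D^2 .
\]
Under $p_A$, the negative part of $\log(p_A/p_B)$ has mean at most one. By Markov's inequality, $p_A\le e^\beta p_B$ at Alice's point with probability at least $0.9$. Her minimum is at most $3$ with probability at least $0.95$. Her point is therefore on Bob's list with probability at least $0.85$.

\emph{Distant inputs.} Suppose that $\rho_G(A,B)\ge Dr=4w\sigma$. Let $\Omega\subset\mathcal V$ be the $G$-invariant set of points strictly closer to the orbit of $A$ than to that of $B$. We have
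\[
\|A+\sigma Z-P\cdot B\|^2-\|\sigma Z\|^2=\|P\cdot B-A\|^2-2\sigma\langle Z,P\cdot B-A\rangle .
\]
Outside the event in \eqref{eq:width}, this is positive for all $P\in G$. So $p_A$ gives mass at most $e^{-w^2/2}$ to the complement of $\Omega$. By symmetry, $p_B$ gives mass at most $e^{-w^2/2}$ to $\Omega$.

If Alice's point is on Bob's list, then either it lies outside $\Omega$, or the list meets $\Omega$. Since $D\ge20$ and $w\ge10$, this has probability at most
\[
(1+R)e^{-w^2/2}\le4e^{10-0.3w^2}<0.01 .
\]
Another point of the list carries her label with probability at most $R/(10R)=0.1$. Bob thus rejects with probability at least $0.89$. \qed

\end{document}
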